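\documentclass[10pt,letterpaper]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\inc}{\mathrm{INC}}
\newcommand{\sinc}{\mathrm{SINC}}
\newcommand{\cwd}{\mathrm{cwd}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\co}[1]{\overline{#1}}

\title{Clique-Width with Fewer Signs for Answer-Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bliem, Ordyniak and Woltran gave a fixed-parameter algorithm for the consistency of disjunctive answer-set programs, parameterized by the clique-width of the signed incidence graph. The signs record whether an atom occurs in the head, the positive body or the negative body of a rule. We extend polynomial-time solvability to strictly larger classes of programs. If the incidence graph that only distinguishes heads from bodies has clique-width $k$, then the answer sets of a program with $N$ atoms and rules can be counted in time $f(k)N^{O(k)}$. For head-cycle-free programs no signs are needed, and the time is $N^{O(k)}$. No decomposition has to be supplied, and under the Exponential Time Hypothesis the exponent is optimal up to a constant factor. In contrast, merging the head sign with either body sign makes consistency of disjunctive programs NP-complete at constant clique-width. This classifies all ways of merging signs. Unless $\mathrm{P}=\mathrm{NP}$, it also answers both open questions of Bliem et al.\ in the negative.
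\end{abstract}

\section{Introduction}

In disjunctive Answer Set Programming (ASP), a problem is described by rules whose answer sets represent its solutions~\cite{GL}. Deciding whether a propositional program has an answer set is $\Sigma_2^P$-complete~\cite{EG}, which has prompted a search for structural restrictions that make the problem tractable. The best understood one is bounded treewidth, for which there are both algorithms~\cite{GPW,JPW,FHMW} and lower bounds~\cite{Hecher}.

Clique-width also covers dense graphs. Building on an algorithm for SAT~\cite{FMR}, Bliem, Ordyniak and Woltran~\cite[Theorem~4]{BOW} decide consistency in linear time for every fixed $k$, given a $k$-expression of the \emph{signed} incidence graph. The edges of this graph carry the signs $h$ (head), $p$ (positive body) and $n$ (negative body). Merging signs can lower the clique-width from an arbitrarily large value to two. Bliem et al.\ showed W[1]-hardness when $p$ is merged with another sign, and asked two questions. Is the problem fixed-parameter tractable when $h$ and $n$ are merged? Is it polynomial for every fixed clique-width of the unsigned graph?

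Related problems give conflicting hints. SAT and \#SAT are polynomial at bounded unsigned clique-width~\cite{SS}, and even at bounded mim-width if a decomposition is given~\cite{STV}. For formulas with one quantifier alternation, however, Lampis and Mitsou~\cite{LM} obtained NP-hardness at constant unsigned clique-width (see also~\cite{CM}). For ASP itself, Hecher and Kiesel~\cite{HK} proved conditional double-exponential lower bounds for several parameters, including clique-width. Such bounds leave both questions open. As far as we know, tractability of ASP at bounded clique-width has so far required all three signs, even for normal programs.

We make two main contributions. First, we extend the tractability result of~\cite{BOW} (Theorem~\ref{thm:main}). Let $N$ be the number of atoms and rules. If the clique-width is $k$ after $p$ and $n$ are merged, we count answer sets in time $2^{2^{O(k)}}N^{O(k)}$ with a $k$-expression, and in time $2^{2^{O(k^2)}}N^{O(k)}$ without one. In fact, the head sign has to be kept only at atoms in components with head cycles. For head-cycle-free programs, and thus for normal ones, we obtain time $N^{O(k)}$ for the clique-width, or even the rank-width, of the unsigned graph. For signed clique-width our algorithm is again fixed-parameter tractable, although with polynomial rather than linear dependence on the input. The main observation is that a rule can derive an atom only after its other true atoms have been derived. Derivations across a cut therefore form a triangular matrix, and their number is bounded by the rank of the cut, whatever the signs are.

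Second, we show that these restrictions are needed. Consistency of disjunctive programs is NP-complete at clique-width $8$ if $h$ is merged with $n$, and at clique-width $16$ if $h$ is merged with $p$ (Theorem~\ref{thm:np}). This settles both questions. The result of Lampis and Mitsou is the closest precedent; our reductions are self-contained, and each merges only one pair of signs. Under the Exponential Time Hypothesis (ETH), the exponent $O(k)$ cannot be improved to $o(k)$ (Theorem~\ref{thm:eth}). Table~\ref{tab} gives an overview. We also show that normal programs, unlike SAT, remain NP-hard at constant mim-width (Theorem~\ref{thm:mim}).

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Merged signs & Bliem et al.~\cite{BOW} & This paper\\
\hline
none & FPT & FPT as a special case\\
$p,n$ & W[1]-hard & time $f(k)N^{O(k)}$\\
$h,n$ & open whether FPT & NP-complete for $k=8$\\
$h,p$ & W[1]-hard & NP-complete for $k=16$\\
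$h,p,n$ & W[1]-hard, open whether in XP & NP-complete for $k=8$;\\
 & & time $N^{O(k)}$ if head-cycle-free\\
\hline
\end{tabular}
\caption{Consistency of disjunctive programs at clique-width at most $k$.}
\label{tab}
\end{table}

\section{Preliminaries}

\paragraph{Graphs.}
Let $V$ be a set of $N\geq2$ vertices. We write $\co X=V\setminus X$ and $[N]=\{1,\dots,N\}$. For an edge set $F$ and $U\subseteq V$, let $F(U)$ be the set of vertices joined to a vertex of $U$ by an edge of $F$. A \emph{decomposition tree} is a rooted binary tree with leaf set $V$. The set of leaves below a node $t$ is $V_t$, and the sets $V_t$ and $\co{V_t}$ are the \emph{sides} of the tree. The \emph{$f$-width} of the tree is the maximum of $f(X)$ over its sides.

Let $\rk_F(X)$ be the rank over $\mathrm{GF}(2)$ of the $X\times\co X$ adjacency matrix of $F$. The \emph{rank-width} of the graph $(V,F)$ is the least $\rk_F$-width of a decomposition tree. The function $\rk_F$ is a \emph{connectivity function}: it is integer-valued, symmetric, submodular and zero on $\emptyset$~\cite{OS}. Sums of such functions are again connectivity functions.

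\begin{proposition}[Oum and Seymour~\cite{OS}; see {\cite[Theorem~5.3]{KO}}]\label{pro:os}
Let $f$ be a polynomial-time computable connectivity function with $f(\{v\})\leq c$ for all $v\in V$. Given $q$, one can in time $2^{O(q+c)}N^{O(1)}$ either find a decomposition tree of $f$-width at most $3q+c$ or confirm that none has $f$-width at most $q$.
\end{proposition}

\paragraph{Parameterized Complexity.}
A problem with parameter $k$ is in FPT if it can be solved in time $f(k)N^{O(1)}$, and in XP if it can be solved in time $f(k)N^{g(k)}$, for computable $f$ and $g$. \textsc{Partitioned Clique} asks whether a graph with nonempty vertex classes $V_1,\dots,V_\kappa$ has a clique meeting every class. It is W[1]-hard for the parameter $\kappa$, and under the ETH it cannot be solved in time $f(\kappa)N^{o(\kappa)}$ for any computable $f$~\cite[Chapters~13 and~14]{Cygan}.

\paragraph{Answer Set Programming.}
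A program $\Pi$ has a set $\A$ of atoms and a set $\R$ of rules. A rule $r$ consists of three pairwise disjoint sets of atoms: its head $h(r)$, positive body $p(r)$ and negative body $n(r)$. We write it as $\bigvee h(r)\leftarrow p(r),\neg n(r)$, where $\neg$ is applied to each element. The rule \emph{applies} in $I\subseteq\A$ if $p(r)\subseteq I$ and $n(r)\cap I=\emptyset$. The set $I$ is a \emph{model} if it meets the head of every rule that applies. The \emph{reduct} $\Pi^I$ has the rule $\bigvee h(r)\leftarrow p(r)$ for each $r$ with $n(r)\cap I=\emptyset$. A model $I$ is an \emph{answer set} if no proper subset of $I$ is a model of $\Pi^I$, and $\Pi$ is \emph{consistent} if it has an answer set. A program is \emph{normal} if all heads have size at most one.

For a nonempty set $Y$ of atoms, $\sel(Y)$ denotes the rules $y\leftarrow\neg(Y\setminus\{y\})$ for $y\in Y$. If no other head meets $Y$, every answer set $I$ contains exactly one atom of $Y$. Indeed, every model meets $Y$, and if $|I\cap Y|\geq2$, then $I\setminus Y$ is a model of $\Pi^I$. If $I\cap Y=\{y\}$, the reduct of $\sel(Y)$ is the fact $y\leftarrow$.

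\paragraph{Graphs Associated with Programs.}
The \emph{positive dependency graph} has an arc from $a$ to $b$ whenever $a\in h(r)$ and $b\in p(r)$ for some rule $r$. We call its strongly connected components simply \emph{components}. A component is \emph{head-cyclic} if it contains two head atoms of one rule. A program is \emph{head-cycle-free} if it has no such component, and \emph{tight} if the graph is acyclic.

The \emph{incidence graph} $\inc(\Pi)$ has vertex set $V=\A\cup\R$ and joins each rule to its atoms. Labeling each edge by $h$, $p$ or $n$ according to the type of the occurrence gives $\sinc(\Pi)$. As in~\cite{BOW}, replacing all labels in $L\subseteq\{h,p,n\}$ by one new label $\alpha$ gives $\sinc_L(\Pi)$.

\section{Mim-Width}\label{sec:mim}

The \emph{mim-width} of a decomposition tree is the largest size of an induced matching in the bipartite graph formed by the edges between a side and its complement. Given a tree of bounded mim-width for the incidence graph, \#SAT can be solved in polynomial time~\cite{STV}. We begin by showing that this does not carry over even to tight normal programs.

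In all reductions from \textsc{3-Sat}, $\varphi$ is a nonempty formula with exactly three literal occurrences per clause. The occurrences are numbered $1,\dots,q$ clause by clause, and $\ell_i$ is the literal at occurrence $i$. The complement of a literal $\ell$ is $\bar\ell$.

\begin{theorem}\label{thm:mim}
Consistency is NP-hard for tight normal programs, even if a decomposition tree of $\inc(\Pi)$ of mim-width at most $6$ is given.
\end{theorem}

\begin{proof}
Use atoms $x,\bar x$ for each variable $x$, and $y_i,a_i$ for each $i\in[q]$. Take $\sel(\{x,\bar x\})$ for each variable, $\sel(Y)$ for the set $Y$ of the three atoms $y_i$ of each clause, and the rules
\[
\leftarrow\neg a_i,\qquad a_i\leftarrow\ell_i,\qquad
r_i\colon\ a_i\leftarrow a_1,\dots,a_{i-1},\neg y_i\qquad(i\in[q]).
\]
This program is tight and normal. An answer set selects an assignment and one occurrence per clause, and it contains every $a_i$. If $y_i$ is selected, then $r_i$ is absent from the reduct, so $\ell_i$ must be true. Conversely, take a satisfying assignment and select a true occurrence in each clause. The reduct then derives $a_1,\dots,a_q$ in this order, and we obtain an answer set.

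Let $F$ contain all edges except those between $\{a_1,\dots,a_q\}$ and $\{r_1,\dots,r_q\}$. It has a path decomposition with bags of size at most four. For each variable we use consecutive bags consisting of $x$, $\bar x$, at most one $a_i$ and one rule. For each clause we use bags consisting of its three atoms $y_i$ and one rule. Order the vertices by their first bag, and take the tree whose sets $V_t$ are the prefixes and the singletons. A single bag covers all edges of $F$ leaving a given prefix, so a matching across the cut has at most four such edges. The sets $\{a_1,\dots,a_i\}$ are nested. Hence an induced matching has at most one further edge whose rule is in the prefix, and at most one whose rule is outside.
\end{proof}

\section{Clique-Width}

A \emph{$k$-expression} builds an edge-labeled graph from single vertices with labels in $[k]$. Its operations are disjoint union, renaming a vertex label, and inserting all missing edges between two distinct vertex labels, with a specified edge label. The \emph{clique-width} $\cwd(G)$ is the least $k$ for which $G$ has a $k$-expression. We assume that supplied expressions have polynomial length. Neither merging edge labels nor deleting vertices increases the clique-width.

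The unions of a $k$-expression form a decomposition tree. Vertices that share a label in a subexpression are treated alike from then on, so this tree has the following property.
\begin{itemize}
\item[(P)] Each $V_t$ splits into at most $k$ classes such that vertices in one class have the same neighbors in $\co{V_t}$, with the same edge labels.
\end{itemize}
In particular, if $F$ consists of all edges with labels in a given set, the tree has $\rk_F$-width at most $k$.

Our algorithm works with the following graph.

\begin{definition}
A \emph{cover} of $\Pi$ is a union $Z$ of components that includes all head-cyclic components. Let $H$ be the set of edges $\{a,r\}$ with $a\in h(r)\cap Z$, and let $D$ be the set of all other edges of $\inc(\Pi)$. The graph $\inc_Z(\Pi)$ is $\inc(\Pi)$ with label $h$ on $H$ and label $\alpha$ on $D$.
\end{definition}

The set $\A$ is always a cover, and $\inc_\A(\Pi)=\sinc_{\{p,n\}}(\Pi)$. For head-cycle-free programs $\emptyset$ is a cover, and $\inc_\emptyset(\Pi)$ is the unsigned graph. In both cases, bounded clique-width is strictly weaker than bounded signed clique-width. To see this, as in~\cite[Proposition~2]{BOW}, take rules with empty heads whose bodies contain all atoms. Both graphs are then complete bipartite with one edge label, while the $p$-edges may form an arbitrarily large grid.

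\subsection{Algorithms}

Fix a program $\Pi$, a cover $Z$ and a decomposition tree. For $X\subseteq V$ let
\[
\Sets(X)=\{\,(D(U)\cup H(J))\setminus X \mid U,J\subseteq Z\cap X\,\}.
\]
Let $d\geq1$ and $\beta$ be the least integers such that $\rk_D(X)\leq d$ and $|\Sets(X)|\leq\beta$ for every side $X$. The family $\Sets(X)$ consists of all unions of the sets $D(\{a\})\setminus X$ and $H(\{a\})\setminus X$ with $a\in Z\cap X$. It can therefore be listed in time $(\beta N)^{O(1)}$. We use $d$ only through the following fact about triangular matrices.
\begin{itemize}
\item[(T)] Let $a_1,\dots,a_j$ be atoms in a side and $r_1,\dots,r_j$ rules outside it. If $\{a_i,r_i\}\in D$ for all $i$, and $\{a_i,r_{i'}\}\notin D$ for all $i<i'$, then $j\leq d$.
\end{itemize}
We check minimality outside $Z$ by assigning levels to atoms. Inside $Z$ we keep track of all candidates for a smaller model of the reduct.

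\subsubsection{Models and Levels}

Let $I$ be a model. An \emph{external support} of $U\subseteq I$ is a rule $r$ that applies in $I$ and satisfies $p(r)\cap U=\emptyset$ and $h(r)\cap I\subseteq U$. Such a rule has a head atom in $U$, because $I$ is a model. A nonempty set $U\subseteq I$ without an external support is \emph{unfounded}. The external supports of $U$ are exactly the rules whose counterpart in $\Pi^I$ is violated by $I\setminus U$. Thus $I$ is an answer set if and only if it has no unfounded subset. A \emph{support} of an atom $a$ is a rule $r$ that applies and satisfies $h(r)\cap I=\{a\}$.

\begin{definition}
A \emph{level function} of a model $I$ is a map $g\colon I\setminus Z\to[N]$ such that, for all $a\in I\setminus Z$,
\[
g(a)=1+\min_{r\text{ a support of }a}\ \max_{b\in p(r)\setminus Z}g(b),
\]
where $\max\emptyset=0$ and $\min\emptyset=\infty$.
\end{definition}

The next lemma combines known ideas: testing unfounded sets componentwise~\cite{LRS}, levels for head-cycle-free programs~\cite{BD}, and making levels unique~\cite{Janhunen}. We prove it in the form that we need.

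\begin{lemma}\label{lem:char}
A model $I$ has at most one level function. It is an answer set if and only if it has a level function and no subset of $I\cap Z$ is unfounded.
\end{lemma}

\begin{proof}
Let $Y_0=\emptyset$, and let $Y_i$ contain the atoms of $I\setminus Z$ that have a support $r$ with $p(r)\setminus Z\subseteq Y_{i-1}$. These sets increase, and $Y_{N+1}=Y_N$. By induction, a level function satisfies $g(a)\leq i$ if and only if $a\in Y_i$, so it is unique. Conversely, if $Y_N=I\setminus Z$, then $g(a)=\min\{i\mid a\in Y_i\}$ is a level function.

For a nonempty set $U$ of atoms, choose a component $C_U$ that meets $U$ and from which no other component meeting $U$ is reachable. Then every rule $r$ with a head atom in $C_U$ satisfies
\begin{equation}\label{eq:sink}
p(r)\cap U\subseteq C_U.
\end{equation}

Let $I$ be an answer set. It has no unfounded subset, so it remains to show that $U=(I\setminus Z)\setminus Y_N$ is empty. Otherwise $U\cap C_U$ has an external support $r$. The component $C_U$ lies outside $Z$ and is not head-cyclic, so $h(r)\cap I=\{a\}$ for some $a\in U$. By~\eqref{eq:sink}, $p(r)\cap U=\emptyset$. Hence $a\in Y_{N+1}=Y_N$, a contradiction.

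Now suppose that $I$ has a level function $g$ and an unfounded subset $U$. By~\eqref{eq:sink}, an external support of $U\cap C_U$ would be one of $U$, so $U\cap C_U$ is unfounded. It suffices to show $C_U\subseteq Z$. If this fails, then $C_U\cap Z=\emptyset$. Choose $a\in U\cap C_U$ of least level and a support $r$ attaining the minimum for $a$. All atoms in $p(r)\setminus Z$ have smaller level than $a$. Thus $r$ is an external support of $U\cap C_U$, a contradiction.
\end{proof}

We next express models and level functions by local tests. A \emph{labeling} $\lambda$ assigns a \emph{state} to each vertex. The states are $0,1$ for atoms in $Z$, and $0,\dots,N$ for all other atoms. The state of a rule $r$ is \textsf{idle}, \textsf{active}, or an atom of $h(r)\setminus Z$. Let $I_\lambda$ be the set of atoms with a positive state.

Fix an order on $\A$ and order $[N]\times\A$ lexicographically. A \emph{signal} is a triple $(c,z,\Theta)$ with $c\in\{0,1,2\}$, $z\in\{0,1\}$, and $\Theta\subseteq[N]\times\A$ of size at most two. To add signals, we add the values $c$ and truncate at $2$, take the maximum of the values $z$, and keep the two largest elements of the union of the sets $\Theta$ (or all, if there are fewer). This addition is associative and commutative, with zero $(0,0,\emptyset)$.

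\begin{definition}
An atom $a$ in state $x$ sends to each adjacent rule $r$ the signal $(c,z,\Theta)$, where
\begin{itemize}
\item $c=2$ if $a\in p(r)$ and $x=0$, or if $a\in n(r)$ and $x>0$; $c=1$ if $a\in h(r)\setminus Z$ and $x>0$; and $c=0$ otherwise;
\item $z=1$ exactly if $a\in h(r)\cap Z$ and $x>0$;
\item $\Theta=\{(x,a)\}$ if $a\notin Z$ and $x>0$, and $\Theta=\emptyset$ otherwise.
\end{itemize}
A rule whose state is an atom sends $(0,1,\emptyset)$ to that atom. All other signals are zero. A vertex \emph{receives} the sum of the signals sent to it.
\end{definition}

Suppose that a rule $r$ receives $(c,z,\Theta)$. If $\Theta\neq\emptyset$, let $(x_1,a_1)$ be its largest element, and let $x_2$ be the first coordinate of the other element, or $0$ if there is none. The \emph{gap} of $r$ is $x_1-x_2$ if $(c,z)=(1,0)$, $\Theta\neq\emptyset$ and $a_1\in h(r)$. In all other cases the gap is $0$.

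\begin{definition}
A rule \emph{accepts} if $(c,z)\neq(0,0)$, its gap is at most $1$, and its state is as follows: \textsf{active} if $c=0$, the atom $a_1$ if the gap is $1$, and \textsf{idle} otherwise. An atom \emph{accepts} unless it lies outside $Z$, has a positive state and receives zero. A labeling is \emph{valid} if all vertices accept.
\end{definition}

\begin{example}
Consider the rules $a\leftarrow$, $b\leftarrow a$ and $r\colon e\leftarrow a,b$, with $Z=\emptyset$. If $a,b,e$ have states $1,2,3$, then $r$ receives $(1,0,\{(3,e),(2,b)\})$. Its gap is $1$, so its state must be $e$, and then $e$ accepts. If $e$ has state $4$, then $r$ rejects. If $e$ has state $2$, then $r$ must be idle, and $e$ rejects.
\end{example}

\begin{lemma}\label{lem:valid}
The map $\lambda\mapsto I_\lambda$ is a bijection from the valid labelings to the models that have a level function. If $\lambda$ is valid and $I=I_\lambda$, then a nonempty $U\subseteq I\cap Z$ is unfounded if and only if every active rule lies in $D(U)\cup H((I\cap Z)\setminus U)$.
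\end{lemma}

\begin{proof}
Let $\lambda$ be any labeling, let $I=I_\lambda$, and let $r$ receive $(c,z,\Theta)$. Then $c=0$ exactly if $r$ applies and $h(r)\cap I\subseteq Z$. Further, $(c,z)=(0,0)$ exactly if $I$ violates $r$, and $(c,z)=(1,0)$ exactly if $r$ is a support of an atom $a\notin Z$.

In the last case, the neighbors of $r$ in $I\setminus Z$ are $a$ and the atoms of $p(r)\setminus Z$. Let $\mu$ be the maximum of $\lambda$ on $p(r)\setminus Z$. If $\lambda(a)>\mu$, then $a_1=a$ and $x_2=\mu$. Otherwise $a_1\notin h(r)$ or $x_1=x_2$. So the gap is $\max\{0,\lambda(a)-\mu\}$.

The tests thus require that $I$ is a model, and that each $a\in I\setminus Z$ satisfies $\lambda(a)\leq\mu+1$ for all its supports, with equality for at least one. This says that $\lambda$ restricts to a level function. The only further requirement prescribes the states of the rules. Uniqueness of the level function gives the bijection.

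Every external support of $U\subseteq I\cap Z$ is active. An active rule $r$ satisfies $n(r)\cap I=\emptyset$, so $r\in D(U)$ if and only if $p(r)\cap U\neq\emptyset$. It also satisfies $h(r)\cap I\subseteq Z$, so $r\in H((I\cap Z)\setminus U)$ if and only if $h(r)\cap I\not\subseteq U$. The second claim follows.
\end{proof}

The \emph{message} $m_X^\lambda$ from a set $X$ maps each $v\in\co X$ to the sum of the signals sent from $X$ to $v$. It depends only on the restriction of $\lambda$ to $X$. The central step is that valid labelings produce few messages.

\begin{lemma}\label{lem:few}
There is a number $K\leq\beta N^{O(d)}$ such that, for each side $X$, we can compute in time $(KN)^{O(1)}$ a set $\M(X)$ of at most $K$ functions that contains $m_X^\lambda$ for all valid $\lambda$. Suppose that $Z=\A$ and that, for each side $X$, the rules outside $X$ give at most $s$ distinct pairs $(p(r)\cap X,n(r)\cap X)$. Then we can take $K=\beta(s+1)^d$.
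\end{lemma}

\begin{proof}
Let $\lambda$ be valid and $I=I_\lambda$. For a rule $r\notin X$, write $m_X^\lambda(r)=(c_r,z_r,\Theta_r)$. We describe each of four parts of the message by a short record, from which that part can be computed in polynomial time. The set $\M(X)$ is obtained by trying all combinations of records.

\emph{The values $c_r$.} Here we adapt the counting of clause sets used for \#SAT~\cite{SS,STV}. Let $R$ be the set of rules outside $X$ with $c_r\leq1$, and let $W=D(R)\cap X$. Choose an inclusion-minimal $R'\subseteq R$ with $D(R')\cap X=W$. Each rule of $R'$ has a $D$-neighbor in $W$ that it shares with no other rule of $R'$. Hence $|R'|\leq d$ by (T).

For $r\in R'$, the set $I$ includes $p(r)\cap X$, avoids $n(r)\cap X$, and contains at most one atom of $(h(r)\cap X)\setminus Z$. We record the rules of $R'$, each with this atom if it exists. There are at most $(N^2+1)^d$ records, and the record determines $W$ and $I\cap W$. If a rule $r\notin X$ has a $D$-neighbor in $X\setminus W$, then $r\notin R$ and $c_r=2$. Otherwise $I\cap W$ determines $c_r$, since only edges of $D$ contribute to it.

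\emph{The values $z_r$.} The rules with $z_r=1$ form the set $H(I\cap Z\cap X)\setminus X$. It belongs to $\Sets(X)$, so there are at most $\beta$ possibilities.

\emph{The sets $\Theta_r$.} Order $Y=(I\cap X)\setminus Z$ by the pairs $(\lambda(a),a)$. All edges at $Y$ belong to $D$. Let $Y'$ contain each atom that is the largest neighbor in $Y$ of some rule outside $X$. List $Y'$ in decreasing order as $a_1,\dots,a_j$, with corresponding rules $r_1,\dots,r_j$. For $i<i'$, the atom $a_i$ is not adjacent to $r_{i'}$, so $|Y'|\leq d$ by (T). Applying the same construction to $Y\setminus Y'$ gives a set $Y''$ with $|Y''|\leq d$.

The largest neighbor in $Y$ of a rule outside $X$ lies in $Y'$. Its second largest neighbor either lies in $Y'$ or is its largest neighbor in $Y\setminus Y'$. Thus $Y'\cup Y''$, with the states of its atoms, determines all sets $\Theta_r$. There are at most $(N^2+1)^{2d}$ such records.

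\emph{The signals to atoms.} Let $a_1,\dots,a_j$ be the distinct atoms outside $X$ that are the state of some rule in $X$, listed so that $\lambda(a_1)\geq\dots\geq\lambda(a_j)$. Choose a rule $r_i\in X$ with state $a_i$. Since $\lambda$ is valid, $r_i$ has gap $1$. All its neighbors in $I\setminus Z$ other than $a_i$ therefore have a state smaller than $\lambda(a_i)$. As $a_1,\dots,a_j\in I\setminus Z$, the atom $a_i$ is not adjacent to $r_{i'}$ for $i<i'$. By (T) we have $j\leq d$, which leaves at most $(N+1)^d$ possibilities.

This proves the first bound. If $Z=\A$, the last two parts are trivial. The first record then only has to list the pairs $(p(r)\cap X,n(r)\cap X)$ for $r\in R'$, which gives the second bound.
\end{proof}

\subsubsection{Answer-Set Semantics}

We now count the valid labelings without an unfounded subset of $Z$. As in~\cite{STV}, we guess the influence of the unprocessed part and verify it later. As in~\cite{JPW,BOW}, each partial solution carries a set that describes its potential counterexamples.

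\begin{definition}
Let $\lambda$ be a labeling of $X=V_t$. For $U\subseteq I_\lambda\cap Z$, put
$\sigma_\lambda(U)=D(U)\cup H((I_\lambda\cap Z)\setminus U)$.
The set $\Gamma(\lambda)\subseteq\Sets(X)\times\Sets(\co X)\times\{0,1\}$ contains $(S,S',e)$ if there is a set $U\subseteq I_\lambda\cap Z$ such that
\begin{itemize}
\item $S=\sigma_\lambda(U)\setminus X$,
\item every active rule in $X$ lies in $S'\cup\sigma_\lambda(U)$, and
\item $e=1$ exactly if $U\neq\emptyset$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:gamma}
Let $t$ have children $t_1,t_2$. Put $X=V_t$ and $X_i=V_{t_i}$, and let $\lambda_i$ be the restriction to $X_i$ of a labeling $\lambda$ of $X$. Then $(S,S',e)\in\Gamma(\lambda)$ if and only if $S'\in\Sets(\co X)$ and there are $(S_i,S_i',e_i)\in\Gamma(\lambda_i)$, for $i=1,2$, with
\[
S_1'=(S'\cup S_2)\cap X_1,\quad S_2'=(S'\cup S_1)\cap X_2,\quad
S=(S_1\cup S_2)\setminus X,\quad e=\max\{e_1,e_2\}.
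\]
\end{lemma}

\begin{proof}
Fix $S'\in\Sets(\co X)$. The sets $U\subseteq I_\lambda\cap Z$ are the unions of sets $U_1\subseteq I_{\lambda_1}\cap Z$ and $U_2\subseteq I_{\lambda_2}\cap Z$, and $\sigma_\lambda(U)=\sigma_{\lambda_1}(U_1)\cup\sigma_{\lambda_2}(U_2)$. With $S_i=\sigma_{\lambda_i}(U_i)\setminus X_i$, this gives the equations for $S$ and $e$. Define $S_1'$ and $S_2'$ by the other two equations. The set $S_1'$ is the intersection of $X_1$ with a union of sets $D(\{a\})$ and $H(\{a\})$, where $a\in Z\setminus X_1$. Hence $S_1'\in\Sets(\co{X_1})$. Moreover, a rule in $X_1$ lies in $S'\cup\sigma_\lambda(U)$ if and only if it lies in $S_1'\cup\sigma_{\lambda_1}(U_1)$. The same holds for $X_2$. Thus $U$ witnesses $(S,S',e)$ if and only if $U_1$ and $U_2$ witness the two corresponding triples.
\end{proof}

\begin{lemma}\label{lem:dp}
With $K$ as in Lemma~\ref{lem:few}, the answer sets of $\Pi$ can be counted in time $2^{O(\beta^2)}(KN)^{O(1)}$.
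\end{lemma}

\begin{proof}
Let $\lambda$ be a labeling of $X=V_t$, and let $m'$ map $X$ to signals. For a node $u$ in the subtree of $t$, including $t$ itself, define
\[
\mathrm{out}_u=m^\lambda_{V_u},\qquad
\mathrm{in}_u(v)=m'(v)+m^\lambda_{X\setminus V_u}(v)\quad(v\in V_u).
\]
We say that $(\lambda,m')$ \emph{fits} $t$ if $\mathrm{out}_u\in\M(V_u)$ and $\mathrm{in}_u\in\M(\co{V_u})$ for all such $u$, and every leaf $v\in X$ accepts on receiving $\mathrm{in}_v(v)$. For $m\in\M(X)$, $m'\in\M(\co X)$ and $\Gamma\subseteq\Sets(X)\times\Sets(\co X)\times\{0,1\}$, let $T_t(m,m',\Gamma)$ be the number of labelings $\lambda$ of $X$ such that $(\lambda,m')$ fits $t$, $m_X^\lambda=m$ and $\Gamma(\lambda)=\Gamma$.

At a leaf, we compute the table by trying all states. At an inner node, use the notation of Lemma~\ref{lem:gamma} and put $m_i=m_{X_i}^{\lambda_i}$. Let
\begin{equation}\label{eq:join}
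m_1'=m'|_{X_1}+m_2|_{X_1},\qquad m_2'=m'|_{X_2}+m_1|_{X_2},\qquad m=m_1|_{\co X}+m_2|_{\co X}.
\end{equation}
Then $m=m_X^\lambda$. Since addition is associative and commutative, $(\lambda,m')$ and $(\lambda_i,m_i')$ induce the same functions $\mathrm{in}_u$ and $\mathrm{out}_u$ in the subtree of $t_i$. So $(\lambda,m')$ fits $t$ if and only if $m\in\M(X)$, $m'\in\M(\co X)$, and $(\lambda_i,m_i')$ fits $t_i$ for $i=1,2$.

We therefore start with $T_t=0$ and go through all $m\in\M(X)$, all $m'\in\M(\co X)$, and all pairs of entries $T_{t_1}(m_1,m_1',\Gamma_1)$ and $T_{t_2}(m_2,m_2',\Gamma_2)$. Whenever~\eqref{eq:join} holds, we compute $\Gamma$ from $\Gamma_1$ and $\Gamma_2$ by Lemma~\ref{lem:gamma} and add the product of the two entries to $T_t(m,m',\Gamma)$. Each fitting pair $(\lambda,m')$ determines both child entries, so it is counted exactly once.

By Lemma~\ref{lem:few}, $(\lambda,0)$ fits the root if and only if $\lambda$ is valid. At the root we sum the entries with $m'=0$ and $(\emptyset,\emptyset,1)\notin\Gamma$. By Lemmas~\ref{lem:char} and~\ref{lem:valid}, the result is the number of answer sets. There are $2N-1$ tables, each with at most $K^2\,2^{2\beta^2}$ entries of $O(N\log N)$ bits. This gives the running time.
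\end{proof}

It remains to choose the tree. This yields our main result.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a program with $N$ atoms and rules, given with a cover $Z$.
\begin{enumerate}
\item[(a)] If $\cwd(\inc_Z(\Pi))\leq k$, then the answer sets of $\Pi$ can be counted in time $2^{2^{O(k^2)}}N^{O(k)}$. If a $k$-expression of $\inc_Z(\Pi)$ is supplied, the time is $2^{2^{O(k)}}N^{O(k)}$. Taking $Z=\A$, this applies to every program with $\cwd(\sinc_{\{p,n\}}(\Pi))\leq k$.
\item[(b)] If $\Pi$ is head-cycle-free and $\inc(\Pi)$ has clique-width or rank-width at most $k$, where $k\geq1$, then the answer sets can be counted in time $N^{O(k)}$. No decomposition has to be supplied.
\item[(c)] With $\sinc(\Pi)$ in place of $\inc_Z(\Pi)$, both bounds in (a) hold with $N^{O(1)}$ in place of $N^{O(k)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound $d$, $\beta$ and $K$, and apply Lemma~\ref{lem:dp}.

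(a) If an expression is supplied, we use its tree. By (P), $d\leq k$. A member of $\Sets(V_t)$ is determined by the classes that $U$ and $J$ meet, and a member of $\Sets(\co{V_t})$ is a union of classes. Hence $\beta\leq4^k$.

Otherwise let $f=\rk_D+\rk_H$. By (P), some tree has $f$-width at most $2k$. Running Proposition~\ref{pro:os} with increasing bounds finds a tree of $f$-width $q\leq6k+2$, so $d=O(k)$. For a side $X$, the characteristic vectors of the sets $D(\{a\})\setminus X$ and $H(\{a\})\setminus X$, for $a\in Z\cap X$, lie in a space of dimension at most $q$ over $\mathrm{GF}(2)$. Write a member of $\Sets(X)$ as a union of as few of these sets as possible. Each chosen set has an element in no other chosen set, so their vectors are independent and there are at most $q$ of them. Thus $\beta\leq(2^q)^q=2^{O(k^2)}$.

(b) Use the cover $\emptyset$. Then $D$ contains all edges and $\beta=1$. By (P), the rank-width is at most the clique-width, so Proposition~\ref{pro:os} gives a tree with $d\leq3k+1$.

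(c) Use the cover $\A$, and let $P$ and $Q$ be the sets of edges with signs $p$ and $n$. Take the tree of the expression if one is supplied. Otherwise apply Proposition~\ref{pro:os} to $\rk_H+\rk_P+\rk_Q$. In both cases these three ranks are $O(k)$ on every side. Since $\rk_D\leq\rk_P+\rk_Q$, the bounds on $d$ and $\beta$ follow as in (a). The rules outside a side $X$ give at most $2^{\rk_P(X)+\rk_Q(X)}$ pairs $(p(r)\cap X,n(r)\cap X)$. The second bound of Lemma~\ref{lem:few} therefore yields $K\leq\beta\,2^{O(k^2)}$.
\end{proof}

By restricting the states tried at the leaf of an atom, we can count the answer sets that contain or omit that atom. The same bounds thus hold for brave and cautious reasoning.

\subsection{Which Signs Are Needed}

Theorem~\ref{thm:main} retains the head sign inside head-cyclic components. We now show that there it cannot be merged with either body sign. Both reductions use the saturation technique of Eiter and Gottlob~\cite{EG}, and both produce graphs of the following form.

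\begin{lemma}\label{lem:cw}
Let $G$ be an edge-labeled graph with disjoint vertex sets $S$ and $R$ that are completely joined by edges of one label. Given a path decomposition with bags of size at most $b$ of the graph without these edges, a $(b+3)$-expression of $G$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Scan the bags in order, giving each vertex of the current bag its own label. The edges covered by the decomposition can then be inserted one by one. After its last bag, a vertex receives one of three further labels, according to whether it lies in $S$, in $R$ or in neither. One final operation joins $S$ to $R$.
\end{proof}

\begin{lemma}\label{lem:hn}
From $\varphi$ we can compute in polynomial time a program $\Pi$ and an $8$-expression of $\sinc_{\{h,n\}}(\Pi)$ such that $\Pi$ is consistent if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $S$ contain the literals $x$ and $\bar x$ for each variable $x$, and let $C$ be the set of clauses. The program has the atoms $S\cup C\cup\{w\}$ and the following rules:
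\begin{itemize}
\item[(A1)] $\bigvee C\leftarrow$;
\item[(A2)] $\leftarrow\neg w$, together with $c\leftarrow w$ for $c\in C$ and $w\leftarrow\ell$ for $\ell\in S$;
\item[(A3)] $x\vee\bar x\leftarrow w$ and $\leftarrow x,\bar x$ for each variable $x$;
\item[(A4)] $\bigvee(S\setminus\{\bar\ell\})\leftarrow c,\neg\bar\ell$ for each clause $c$ and each literal $\ell$ of $c$.
\end{itemize}
The models are exactly the sets $I=\{w\}\cup C\cup E$, where $E\subseteq S$ contains one literal per variable. Indeed, (A2) and (A3) force this form, and (A4) holds because $\bar\ell\notin E$ implies $\ell\in E$. The rule (A4) for $c$ and $\ell$ has a counterpart in $\Pi^I$ if and only if $\ell\in E$.

If $E$ falsifies a clause $c$, then $\{c\}$ is a model of $\Pi^I$, so $I$ is not an answer set. Conversely, let $J\subsetneq I$ be a model of $\Pi^I$. If $w\in J$, then (A2) and (A3) give $J=I$. So $w\notin J$, and (A2) gives $J\cap S=\emptyset$. By (A1), $J$ contains a clause $c$. Any rule of the reduct stemming from (A4) for $c$ would be violated by $J$, so $E$ falsifies $c$. The answer sets thus correspond to the satisfying assignments.

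The rules (A4) are completely joined to $S$ by edges with signs $h$ and $n$. Remove these edges, and put $w$ and the rule (A1) into every bag. For each variable, use consecutive bags that additionally hold $x$, $\bar x$ and one rule. For each clause, use bags that additionally hold $c$ and one rule. All bags have size at most $5$, and Lemma~\ref{lem:cw} applies.
\end{proof}

\begin{lemma}\label{lem:hp}
From $\varphi$ we can compute in polynomial time a program $\Pi$ with heads of size at most two and a $16$-expression of $\sinc_{\{h,p\}}(\Pi)$ such that $\Pi$ is consistent if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Number the occurrences as in Section~\ref{sec:mim}. The atoms are $w$ and $y_i,s_i^e,t_i^e$ for $i\in[q]$ and $e\in\{1,2\}$. Let $S$ and $T$ be the sets of all atoms $s_i^e$ and $t_i^e$, respectively. For $i,j\in[q]$ and $e\in\{1,2\}$, take the rules
\begin{itemize}
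\item[(B1)] $\sel(Y)$ for the set $Y$ of the three atoms $y_i$ of each clause;
\item[(B2)] $s_i^e\leftarrow\neg y_i$;
\item[(B3)] $s_i^e\leftarrow t_i^e$ and, if $i>1$, also $t_{i-1}^e\leftarrow t_i^e$ and $t_{i-1}^e\vee s_i^e\leftarrow$;
\item[(B4)] $\leftarrow\neg w$, \ $t_q^e\leftarrow w$, \ and \ $r^e\colon\ w\leftarrow s_1^e,\dots,s_q^e$;
\item[(B5)] $s_i^1\vee s_j^2\leftarrow S\setminus\{s_i^1,s_j^2\}$, unless $\ell_i$ and $\ell_j$ are complementary.
\end{itemize}
By (B1), (B3) and (B4), every answer set has the form $I=\{w\}\cup S\cup T\cup E$, where $E$ contains one atom $y_i$ per clause. Every such $I$ is a model. We claim that $I$ is an answer set if and only if $E$ selects no two complementary literals. Such a selection exists exactly if $\varphi$ is satisfiable.

Let $J\subsetneq I$ be a model of $\Pi^I$. By (B1), $E\subseteq J$. Also $w\notin J$, since otherwise (B3) and (B4) give $J=I$. Because of $r^e$, the set $J$ omits an atom $s_i^e$ for each $e$. By (B3), omitting $s_i^e$ forces $s_1^e,\dots,s_{i-1}^e$ into $J$. Hence $S\setminus J=\{s_i^1,s_j^2\}$ for some $i$ and $j$. Now (B2) gives $y_i,y_j\in E$, and (B5) shows that $\ell_i$ and $\ell_j$ are complementary.

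Conversely, let $y_i,y_j\in E$ select complementary literals, and put
\[
J=I\setminus\{w,\ s_i^1,\ s_j^2,\ t_i^1,\dots,t_q^1,\ t_j^2,\dots,t_q^2\}.
\]
This set satisfies the reducts of (B1)--(B4). There is no rule (B5) for the pair $(i,j)$, and every other rule (B5) has $s_i^1$ or $s_j^2$ in its body. So $J$ is a model of $\Pi^I$, which proves the claim.

The rules (B5) are completely joined to $S$ by edges with signs $h$ and $p$. Remove these edges. Let $B_i$ consist of $w,r^1,r^2$, the three $y$-atoms of the clause of occurrence $i$, and the atoms $s_i^e,t_i^e,t_{i-1}^e$ for $e=1,2$, omitting $t_0^e$. The sets $B_i$ cover the edges at $r^1$ and $r^2$. Every other rule has all its remaining neighbors in some $B_i$, and we add the rule to its own copy of that set. Listed in the order of $i$, these sets form a path decomposition with bags of size at most $13$. Lemma~\ref{lem:cw} applies.
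\end{proof}

\begin{theorem}\label{thm:np}
Consistency of programs given with a $k$-expression of $\sinc_L(\Pi)$ is NP-complete for every fixed $k\geq8$ if $\{h,n\}\subseteq L$, and for every fixed $k\geq16$ if $\{h,p\}\subseteq L$. The latter holds even if all heads have size at most two.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas~\ref{lem:hn} and~\ref{lem:hp}. For membership, guess a model $I$. For each $a\in I$ we must check that no subset of $I\setminus\{a\}$ is a model of $\Pi^I$. These models are the satisfying assignments of a CNF formula over $I\setminus\{a\}$. It has the clause
\[
\bigvee_{b\in(h(r)\cap I)\setminus\{a\}}b\ \vee\bigvee_{b\in p(r)}\neg b
\]
for each rule $r$ that applies in $I$ and satisfies $a\notin p(r)$. Its incidence graph is an induced subgraph of $\inc(\Pi)$ and so has clique-width at most $k$. For fixed $k$, satisfiability of such formulas is decidable in polynomial time~\cite{SS}.
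\end{proof}

Finally, we show that the exponent in Theorem~\ref{thm:main}(a) and (b) has the right order. We modify the W[1]-hardness reduction of~\cite[Theorem~5]{BOW}, which uses quadratically many labels, so that it reuses labels and produces a normal program.

\begin{theorem}\label{thm:eth}
For tight normal programs given with a $k$-expression of $\sinc_{\{p,n\}}(\Pi)$, consistency is W[1]-hard with parameter $k$. Under the ETH, it cannot be decided in time $f(k)N^{o(k)}$ for any computable $f$. The same holds for $\inc(\Pi)$.
\end{theorem}

\begin{proof}
Given an instance of \textsc{Partitioned Clique}, use its vertices as atoms and take $\sel(V_i)$ for each $i\in[\kappa]$. For all $i<j$ and all nonadjacent $u\in V_i$ and $v\in V_j$, add the rule
\[
\leftarrow u,v,\neg\big((V_i\cup V_j)\setminus\{u,v\}\big).
\]
The program is tight, normal and of polynomial size. Its answer sets are exactly the cliques with one vertex in each class.

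We use the labels $1,\dots,\kappa$ and four labels \textsf{atom}, \textsf{rule}, \textsf{old} and \textsf{done}. Process the classes $V_i$ in turn. For each $v\in V_i$, introduce $v$ with label \textsf{atom} and its rule from $\sel(V_i)$ with label \textsf{rule}. Join these two by an $h$-edge. Join \textsf{rule} to $i$ and \textsf{atom} to \textsf{old} by $\alpha$-edges. Then rename \textsf{atom} to $i$ and \textsf{rule} to \textsf{old}. When $V_i$ is finished, rename \textsf{old} to \textsf{done}. Next, for each pair $i<j$, introduce all rules for this pair with label \textsf{rule}, join them to $i$ and $j$ by $\alpha$-edges, and rename \textsf{rule} to \textsf{done}. This is a $(\kappa+4)$-expression of $\sinc_{\{p,n\}}(\Pi)$, and ignoring its edge labels gives one of $\inc(\Pi)$.
\end{proof}

\section{Conclusion}

We have determined which signs are needed to solve ASP at bounded clique-width. With all three signs the problem is fixed-parameter tractable. Without the distinction between the two body signs it remains polynomial for each fixed width, and under the ETH the optimal exponent is linear in the width. Every other way of merging signs makes it NP-complete at constant width. Head cycles are responsible for this hardness, since without them the unsigned graph suffices for polynomial time.

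Two questions remain. We do not know whether the factor $2^{2^{O(k^2)}}$ can be lowered when the parameter is the $(\rk_D+\rk_H)$-width of a given tree. It would also be interesting to extend Theorem~\ref{thm:main} to programs with cardinality constraints.

\end{document}
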